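\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}{\Large\bf OPTIMAL SHOT COUNTS FOR COMPILING\\[1mm]
LINEAR OPTICAL MODULES FROM FIDELITY TESTS}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Fidelity cost functions for linear optical modules escape exponential decay of their gradients when the coherent input is suitably weak, which raises the question of how much could be gained from brighter or nonclassical light. We determine, for large $m$, the number of shots needed to compile an unknown lossless $m$-mode module to operator norm error $\epsilon\le1/2$, when each shot uses the module once and returns one bit, the outcome of a projection onto a pure state. With adaptively chosen states of unrestricted energy, including non-Gaussian states entangled with a reference, this number is $\Theta(m^3+m^2\log(1/\epsilon))$. With coherent input and test states it is $\Theta(m^3\log(1/\epsilon))$. In this model, therefore, no state of light improves on coherent light of bounded intensity by more than a constant factor at fixed accuracy. At high accuracy the largest possible saving is a factor of order $m$, and single-mode squeezed vacuum attains it.
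\end{abstract}

\section{Introduction}\label{sec:intro}

Variational compiling adjusts a circuit until it reproduces a target, using measured fidelities as feedback. For linear optical modules with coherent inputs, Volkoff \cite{volkoff} found that the mean square gradient of the fidelity decays exponentially in the number of modes $m$ if the total intensity is proportional to $m$, but subexponentially if the intensity is a smaller power of $m$. That work proposed squeezed states, Fock states and superpositions of coherent states as the next cases to study. Later papers bounded the number of training states required \cite{vhs,vs} and analyzed cost concentration for nonclassical inputs \cite{mak,mon}. An improvement in sample complexity from nonclassical training states was anticipated in \cite{vs}. Gradient statistics at a random initial point and counts of training states do not, however, determine how often the module must be run. Here we find that number up to a constant factor, optimized over all states and all training algorithms.

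We first specify the measurements. A lossless passive module is described by a matrix $U$ in the unitary group $\U(m)$. Its action $\Gamma(U)$ on Fock space equals $U^{\otimes n}$ on the $n$-photon space $\mathrm{Sym}^n\mathbb C^m$. In one \emph{shot}, a protocol chooses an input state $|\psi\rangle$ and a test state $|\phi\rangle$ of the $m$ modes and an arbitrary reference system. It receives a bit that equals $1$ with probability
\begin{equation}
F(U)=|a(U)|^2,\qquad a(U)=\langle\phi|\Gamma(U)\otimes\mathbb I|\psi\rangle .
\label{eq:shot}
\end{equation}
We call $a$ an \emph{amplitude}. A shot is one measurement of $H=\mathbb I-|\phi\rangle\langle\phi|$, the form of Hamiltonian used in \cite{volkoff} for the compiling, heterodyne and photon detection costs. The trainable circuit is absorbed into $\psi$ and $\phi$. Any optimizer driven by sampled fidelities, by finite differences of them, or by the pass/fail outcomes of SWAP tests with known states is a protocol of this kind.

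Let $T(m,\epsilon)$ be the least number of shots with which an adaptive, randomized protocol can, for every $U$, output a unitary $\hat U$ that satisfies $\|\hat U-U\|\le\epsilon$ with probability at least $2/3$. Let $T_{\rm coh}(m,\epsilon)$ be the same quantity when $\psi$ and $\phi$ must be $m$-mode coherent states, with intensities chosen freely in every shot. We prove that, for $m$ larger than an absolute constant and all $0<\epsilon\le1/2$,
\begin{equation}
T(m,\epsilon)=\Theta\Big(m^3+m^2\log\frac1\epsilon\Big),\qquad
T_{\rm coh}(m,\epsilon)=\Theta\Big(m^3\log\frac1\epsilon\Big).
\label{eq:main}
\end{equation}
The protocols are given in Sec.~\ref{sec:upper} and the lower bounds in Secs.~\ref{sec:lower} and \ref{sec:coh}. The central result is Proposition~\ref{prop:main}: for a Haar random target, $o(m^3)$ shots leave the mean single-photon process fidelity $|\tr\hat U^*U|^2/m^2$ at $o(1)$, whatever states are used.

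To our knowledge, the only lower bound previously available for (\ref{eq:shot}) without an energy constraint comes from counting one bit per shot, and is quadratic in $m$. No argument valid for all two-outcome measurements can give a cubic bound, because thresholded homodyne detection of bright light finds the entries of $U$ by bisection in $O(m^2\log(m/\epsilon))$ shots. With full heterodyne records and unbounded energy, $2m+2$ uses suffice \cite{fanizza}. Lower bounds that exceed the number of parameters are known for zeroth-order variational algorithms \cite{hn}, for few-outcome tomography of qudits \cite{ln}, and for bandit phase retrieval \cite{lh}. In those problems the outcome probabilities have bounded sensitivity to the unknown. The difficulty with (\ref{eq:shot}) is that the photon number, and hence the Fisher information of one shot, is unbounded. Moreover, a protocol can begin to exploit this sensitivity as soon as it has learned a single column of $U$, which takes only $O(m^2)$ shots.

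Throughout, an asterisk denotes the adjoint, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms. Logarithms are natural, and $c,C$ are positive constants that may change from line to line. Coherent states are labeled by complex amplitude vectors, so that $|\langle\beta|\Gamma(U)|\alpha\rangle|^2=e^{-\|U\alpha-\beta\|^2}$ and $\|\alpha\|^2$ is the intensity.

\section{Compiling with coherent and squeezed light}\label{sec:upper}

Both protocols repeatedly magnify the residual error and then estimate it, a strategy used for qudit unitaries in \cite{hkot}. We use two statistical lemmas.

\begin{lemma}\label{lem:plug}
Let $M$ have at most $m$ rows and columns. Suppose each entry equals $h(F)$, where $F$ is a vector of $O(1)$ probabilities of the form (\ref{eq:shot}) and $h$ is a known $\sigma$-Lipschitz function on the unit cube, both depending on the entry. Suppose also that $|h(f)-h(F)-h'(F)(f-F)|\le\sigma\|f-F\|^2$ for all $f$. Replace each probability by its frequency in $N$ fresh shots. Except with probability $2e^{-t}$, the resulting matrix satisfies
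\[
\|\hat M-M\|\le C\sigma\big(\sqrt{(m+t)/N}+m/N\big).
\]
\end{lemma}

\begin{proof}
Each entry has bias at most $C\sigma/N$, which gives the second term. By Hoeffding's inequality, the independent centered errors have sub-Gaussian norm at most $K=C\sigma/\sqrt N$. A matrix with such entries has norm at most $CK\sqrt{m+t}$ except with probability $2e^{-t}$ (Theorem 4.4.5 of \cite{versh}, applied to the real and imaginary parts).
\end{proof}

The second lemma is a version of noisy search with backtracking \cite{frpu}.

\begin{lemma}\label{lem:search}
Let $\zeta$ be an unknown vector with $1-\rho_0/4\le\|\zeta\|\le1$, where $0<\rho_0\le1/2$. For a unit vector $y$ and $\rho>0$, put $v=(\zeta-y)/\rho$. Suppose that for all $y$, $\rho$ and $\beta\le1/2$, a subroutine using $K\log(1/\beta)$ shots either declares $\|v\|>2$ or returns $\hat v$ with $\|\hat v\|\le6$. Suppose it errs with probability at most $\beta$, an error being a false declaration or $\|\hat v-v\|>1/8$. Then $O(K\log(1/\rho_0)+K\log^2(1/\beta))$ shots yield a unit vector within $\rho_0$ of $\zeta$, except with probability $\beta$.
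\end{lemma}

\begin{proof}
Start from any $y$ and $\rho=\rho_0$, and call the subroutine repeatedly. After a declaration, double $\rho$. Otherwise replace $y$ by a unit vector $y'$ nearest to $y+\rho\hat v$, and $\rho$ by $\max(\rho/2,\rho_0)$. Consider $\Lambda=\max(\rho,\|\zeta-y\|)^2/\rho$, which bounds both $\rho$ and $\|\zeta-y\|$.

A true declaration halves $\Lambda$. An accurate estimate gives $\|\zeta-y'\|\le\rho/4+\rho_0/4\le\rho/2$. A step without error therefore gives $\Lambda'\le\max(\Lambda/2,\rho_0)$. Every step has $\|y'-y\|\le12\rho$, and hence $\Lambda'\le2\cdot13^2\Lambda$. At error probability $10^{-3}$ per step, $\E\Lambda'\le0.9\Lambda+\rho_0$, so $\E\Lambda\le11\rho_0$ after $O(\log(1/\rho_0))$ steps. Then $\Lambda\le22\rho_0/\beta$ except with probability $\beta/2$. A further $O(\log(1/\beta))$ steps, with total error probability $\beta/2$, bring $\Lambda$ to $\rho_0$.
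\end{proof}

\begin{proposition}\label{prop:upper}
For large $m$ and $0<\epsilon\le1/2$, coherent states achieve error $\epsilon$ with $O(m^3\log(1/\epsilon))$ shots. For fixed $\epsilon$, their intensities are bounded independently of $m$. If single-mode squeezed vacua are also allowed as input and test states, $O(m^3+m^2\log(1/\epsilon))$ shots suffice.
\end{proposition}

\begin{proof}
Replacing an estimate by a nearest unitary at most doubles its error, and we do so when needed.

\emph{Coherent states.} Given a vector $y$ and $\rho>0$, put $v=(Ue_j-y)/\rho$. The input amplitude $e_j/\rho$ and test amplitude $y/\rho+\omega e_i$ give
\begin{equation}
F_\omega=e^{-\|v-\omega e_i\|^2},\qquad v_i=\frac14\sum_{\omega^4=1}\omega\log F_\omega .
\label{eq:cohest}
\end{equation}
If $\|v\|\le5$, these probabilities are at least $e^{-36}$. Lemma~\ref{lem:plug} then applies with $\sigma=O(1)$, after clipping frequencies from below at $e^{-37}$. Hence, if $\|U-\hat U\|\le\rho$, we can estimate $(U-\hat U)/\rho$ to within $1/2$ using $O(m^3)$ shots, except with probability $e^{-m}$. Starting from $\hat U=0$, $\rho=1$ and iterating proves the claim for $\epsilon\ge2^{-m}$, with intensities $O(\epsilon^{-2})$.

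For smaller $\epsilon$, apply Lemma~\ref{lem:search} to each column with $\rho_0=\epsilon/(2m)$, $\beta=1/(3m)$ and $K=O(m^2)$. The subroutine uses $F_0=e^{-\|v\|^2}$ to distinguish $\|v\|\le2$ from $\|v\|\ge5$, and then uses (\ref{eq:cohest}).

\emph{Squeezed states.} Suppose $\hat U$ is unitary and $\|U-\hat U\|\le\epsilon_s$, where $\epsilon_s$ is below a small absolute constant. Put $M=\hat U^*U$. For a unit vector $x$, put $z=x^*Mx$ and $\zeta=z^2$. Then $|z-1|\le\epsilon_s$ and $1-\epsilon_s^2\le|\zeta|\le1$.

A squeezed vacuum contains $2n$ photons with probability $\sqrt{1-q}\binom{2n}{n}(q/4)^n$, where $0<q<1$. Use it in mode $x$ as input and in mode $e^{i\varphi/2}\hat Ux$ as test state. Summing the binomial series gives
\begin{equation}
F=\frac{1-q}{|1-qe^{-i\varphi}\zeta|}=\frac{|w|-1}{|w-\zeta|},\qquad w=e^{i\varphi}/q .
\end{equation}
Thus we can measure the distance from $\zeta$ to any point $w$ outside the unit disk. Write $\zeta=y(1+\rho v)$ with $|y|=1$, and take $w=y(1+\rho u)$ for $u\in\{1,2,1+i\}$. Then $F_u=b_u/|u-v|$ with known $b_u\in[1,2]$ and $b_1=1$. We have $F_1\ge1/3$ if $|v|\le2$, and $F_1\le1/4$ if $|v|\ge5$. For $|v|\le5$, all $F_u\ge1/7$, and
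\[
2\re v=3+|1-v|^2-|2-v|^2,\qquad 2\operatorname{Im}v=1+|1-v|^2-|1+i-v|^2
\]
express $v$ as an affine function of the $F_u^{-2}$ with bounded coefficients.

Lemma~\ref{lem:search}, with $K=O(1)$, therefore finds $y$ within $\rho_0=4\epsilon_s^2$ of $\zeta$. Fix this $y$, take $\rho=\rho_0$, and clip frequencies from below at $1/8$. Then $z=\sqrt{y(1+\rho_0v)}$ is a function of the $F_u$ that satisfies the hypothesis of Lemma~\ref{lem:plug} with $\sigma=O(\epsilon_s^2)$. The choice $x=e_i$ gives $M_{ii}$. For $i\ne j$, the choices $x=(e_i+\omega e_j)/\sqrt2$ give $M_{ij}=\frac12\sum_{\omega^4=1}\bar\omega z_\omega$.

Taking $N=\lceil C(m+s)\sqrt{\epsilon_s}\rceil$ now reduces the error to $\epsilon_{s+1}=\epsilon_s^{3/2}$. With failure probability $1/(10s^2)$, stage $s$ costs
\[
O\big(m^2[\log(1/\epsilon_s)+\log^2(ms)+(m+s)\sqrt{\epsilon_s}]\big)
\]
shots. Reach a small constant $\epsilon_1$ with coherent states, and run the $O(1+\log\log(2/\epsilon))$ stages needed to reach $\epsilon$. Their costs sum to $O(m^3+m^2\log(1/\epsilon))$.
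\end{proof}

\section{Lower bound for arbitrary states of light}\label{sec:lower}

Give the anti-Hermitian $d\times d$ matrices the inner product $\langle X,Y\rangle=\re\tr X^*Y$ and norm $|X|=\|X\|_F$, and put $\partial_Xf(V)=\frac{d}{dt}f(Ve^{tX})|_{t=0}$. This defines the gradient, Laplacian and geodesic distance on $\U(d)$. An orthonormal basis satisfies $\sum X_\alpha^2=-d\,\mathbb I$, so linear functions of the matrix entries obey $\Delta f=-df$. Integrals are with respect to Haar probability measure.

For a probability density $p$ with $\sqrt p$ Lipschitz, define the Fisher information $J(p)=4\int|\nabla\sqrt p|^2$. We use the logarithmic Sobolev and concentration inequalities on $\U(d)$ \cite{meckes}: with absolute constants, and for every $1$-Lipschitz $f$,
\begin{equation}
\int p\log p\le \frac{CJ(p)}{d},\qquad P_{\rm Haar}\big(|f-\E f|\ge t\big)\le2e^{-cdt^2}.
\label{eq:lsi}
\end{equation}

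The next proposition replaces the missing bound on the sensitivity of a shot. Apart from a very small set, a shot can be highly sensitive only where the module strongly couples one of a limited number of mode pairs. The proof is in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:structure}
There is an absolute constant $\tau\in(0,1)$ with the following property. For every $\delta>0$ there are $b>0$ and $d_0$ such that, for every $d\ge d_0$ and every amplitude $a$ on $\U(d)$, one can find
\begin{itemize}
\item a nonempty list of at most $e^{\delta d}$ functions $h_j(V)=\re(y_j^*Vx_j)$, with $x_j,y_j$ unit vectors,
\item a Borel set $B\subset\U(d)$ of Haar measure at most $e^{-bd^2}$,
\item a $(4/\tau)$-Lipschitz function $g:\U(d)\to\mathbb R$,
\end{itemize}
such that $\big||a(V)|^2-\sin^2g(V)\big|\le e^{-bd}$ whenever $V\notin B$ and $\max_jh_j(V)\le\tau$.
\end{proposition}

We will follow the Fisher information of the posterior, as in arguments of van Trees type \cite{gl,bho}. Whenever a protocol knows enough about some column to make a sensitive measurement, we give it that column exactly. This removes Fisher information from the part of $U$ that remains unknown. The step is analogous to density restoration in communication complexity \cite{gpw}.

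\begin{lemma}\label{lem:fisher}
Let $V\in\U(d)$ have density $p$, with $\sqrt p$ Lipschitz.
\begin{enumerate}
\item[(i)] Suppose one of finitely many outcomes is observed, with probabilities $q_i(V)$ whose square roots are Lipschitz. The posterior $p'$ satisfies $\E J(p')=J(p)+4\int p\sum_i|\nabla\sqrt{q_i}|^2$. The same holds with $|\cdot|^2$ replaced throughout by any fixed quadratic form. For a bit with probability $\sin^2g$, the increase is $4\int p|\nabla g|^2$.
\item[(ii)] Let $h(V)=\re(y^*Vx)$ with $x,y$ unit vectors. If $Vx$ is revealed, the posterior $p'$ on the remaining copy of $\U(d-1)$ satisfies $\E J(p')\le J(p)-d^2(\int ph)^2$.
\item[(iii)] If $\|A\|\le1$, then $\int p\,|\tr A^*V|^2\le2+J(p)/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $\E J(p')=4\sum_i\int|\nabla\sqrt{pq_i}|^2$. The cross terms vanish because $\sum_iq_i=1$.

(ii) Split $J(p)=J_\parallel+J_\perp$ according to the directions $X$ with $Xx=0$ and their orthogonal complement. Integrating over the cosets of the stabilizer of $x$ gives $\E J(p')=J_\parallel$. The gradient of $h$ lies in the complement and has norm at most $1$. Hence $d|\int ph|=|\int\langle\nabla p,\nabla h\rangle|\le\sqrt{J_\perp}$.

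(iii) For $f=\tr A^*V$ we have $|\nabla f|^2=\|A\|_F^2\le d$. Put $Y=\int p|f|^2$. Integrating $-\int p\bar f\Delta f$ by parts gives $dY\le d+\sqrt{dYJ(p)}\le d+dY/2+J(p)/2$.
\end{proof}

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ such that, for Haar random $U\in\U(m)$, every adaptive protocol that uses $T$ shots of the form (\ref{eq:shot}) and outputs a unitary $\hat U$ satisfies
\begin{equation}
\E\,\frac{|\tr\hat U^*U|^2}{m^2}\le C\,\frac{T+m}{m^3}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $m$ is large, that $T\le m^3$, and that the protocol is deterministic. Take $\delta=\tau^2/32$ in Proposition~\ref{prop:structure}. We simulate the protocol in rounds, keeping a record that contains extra information about $U$.

At the start of a round, the record specifies $U$ exactly on an $r$-dimensional subspace, with $r=0$ initially. In suitable input and output bases $U=\mathbb I_r\oplus V$, where $V\in\U(d)$ and $d=m-r$. Let $p$ be the density of $V$ given the record, and put
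\[
\Psi=J(p)+\tau^2m^2r/100 .
\]
We abort if $\Psi\ge c_1m^3$, where $c_1\le\tau^2/200$ is a small constant fixed below. Otherwise $d>m/2$. Treating the $r$ known modes as part of the reference, the pending shot is an amplitude on $\U(d)$. Let $h_j$, $B$ and $g$ be supplied by Proposition~\ref{prop:structure}.\footnote{These choices can be made measurably. Amplitudes are continuous functions, so after decreasing $b$ it suffices to make them for a countable family that is dense in the supremum norm.} An \emph{alarm for $f$ on $[t_1,t_2]$} is a random bit that fires with probability $\sin^2\chi(f(V))$, where $\chi$ is $0$ below $t_1$, is $\pi/2$ above $t_2$, and is linear in between. The round proceeds as follows, and every outcome is recorded.
\begin{enumerate}
\item Draw an alarm for $\log p$ on $[bd^2/4,bd^2/2]$. If it fires, abort.
\item Draw an alarm for $\max_jh_j$ on $[\tau/2,\tau]$. If it fires, draw an index $j$ with probability $q_j(V)\propto e^{\beta h_j(V)}$, where $\beta=\tau d/8$. Reveal $Vx_j$ and end the round, leaving the shot pending.
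\item If neither alarm fired, answer the shot with a bit of probability $\sin^2g(V)$.
\end{enumerate}
The simulation is complete when $T$ shots have been answered. There are at most $T+m$ rounds, and every posterior density has a Lipschitz square root.

\emph{Growth of $\Psi$.} By Lemma~\ref{lem:fisher}(i), the first alarm increases the expected Fisher information by at most $CJ(p)/d^4\le C$. The second alarm and the answer each increase it by at most $C/\tau^2$.

Now condition on the second alarm firing, so that $\max_jh_j\ge\tau/2$. Drawing the index increases the expected Fisher information by at most $\beta^2=\tau^2d^2/64$, because
\[
4\sum_j|\nabla\sqrt{q_j}|^2=\beta^2\sum_jq_j\Big|\nabla h_j-\sum_iq_i\nabla h_i\Big|^2\le\beta^2 .
\]
The entropy of $(q_j)$ is at most $\delta d$, so
\[
\sum_jq_jh_j\ge\beta^{-1}\Big(\log\sum_je^{\beta h_j}-\delta d\Big)\ge\max_jh_j-\tau/4\ge\tau/4 .
\]
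Apply Lemma~\ref{lem:fisher}(ii) to the posterior given $j$, and average over $j$ using Jensen's inequality. Revealing $Vx_j$ lowers the expected Fisher information by at least $\tau^2d^2/16$. The net decrease is at least $3\tau^2d^2/64>\tau^2m^2/100$, which pays for increasing $r$ by one. Each round therefore increases $\E\Psi$ by at most a constant. Since $\Psi$ starts at zero,
\begin{equation}
\E\Psi_{\rm final}\le C(T+m).
\label{eq:psi}
\end{equation}

\emph{Aborted runs.} If the first alarm fires, the new posterior is supported on $\{p\ge e^{bd^2/4}\}$, a set of Haar measure at most $e^{-bd^2/4}$. Its relative entropy is thus at least $bd^2/4$, and by (\ref{eq:lsi}) its Fisher information is at least $cm^3$. Choose $c_1\le c$. Then every aborted run has $\Psi_{\rm final}\ge c_1m^3$. By (\ref{eq:psi}), the probability of aborting is at most $C(T+m)/m^3$.

\emph{Complete runs.} The simulated output $\hat U$ is determined by the record, and $\tr\hat U^*U=t_0+\tr A^*V$ with $|t_0|\le r$ and $\|A\|\le1$. By Lemma~\ref{lem:fisher}(iii), the mean fidelity given the record is at most
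\[
\frac{2r^2+4+2J(p)/d}{m^2}\le C\,\frac{\Psi_{\rm final}+m}{m^3}.
\]

\emph{Comparison with the real protocol.} Couple each simulated answer maximally with the real one, given $U$ and the past. Step 3 is reached only if $\max_jh_j(V)\le\tau$ and $p(V)\le e^{bd^2/2}$. Given the record at the start of a round, the probability of reaching it with $V\in B$ is therefore at most $e^{bd^2/2}e^{-bd^2}$. Outside $B$, the answers differ with probability at most $e^{-bd}$. The probability of any disagreement is at most $2(T+m)e^{-bm/2}$. Adding this to the contributions of aborted and complete runs proves the proposition.
\end{proof}

An error of at most $1/2$ implies fidelity at least $1/4$, so Proposition~\ref{prop:main} gives $T(m,\epsilon)\ge cm^3$. In addition, an operator norm ball of radius $\epsilon$ in $\U(m)$ has Haar measure at most $(C\epsilon)^{m^2}$ \cite{szarek}. A deterministic protocol has at most $2^T$ outputs, so success requires $2^T(C\epsilon)^{m^2}\ge2/3$. The same follows for randomized protocols by averaging. Together with Proposition~\ref{prop:upper}, this proves the first relation in (\ref{eq:main}).

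\section{Accuracy dependence for coherent light}\label{sec:coh}

For coherent states we must show that the cost of order $m^3$ recurs for each digit of accuracy. A protocol may know different columns to very different accuracies, so we weight the Fisher information by a matrix adapted to the posterior. The optimization over this matrix is modeled on operator scaling \cite{gurvits}. Posterior Fisher information that keeps track of directions also appears in lower bounds for quantum linear bandits \cite{lll}.

\begin{proposition}\label{prop:coh}
Let $m\ge8$ and let $U\in\U(m)$ be Haar random. Every adaptive protocol that uses $T$ shots with coherent input and test states, and outputs a unitary $\hat U$, satisfies
\begin{equation}
\E\log\frac{2}{\|\hat U-U\|}\le5+\frac{512\,T}{m^3}.
\end{equation}
\end{proposition}

\begin{proof}
Let $p$ be the posterior density and $S=\nabla\log p$, an anti-Hermitian matrix. For positive definite $A$, put $Q_A(X)=\tr(X^*AXA)$, and define
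\begin{equation}
G(p)=\min_{A>0}\Big[\int p\,Q_A(S)-m\log\det A+\frac{m^2}{2}\log\|A\|+m^3\|A\|^2\Big].
\end{equation}
Write $\lambda=\|A\|$ and let $\lambda_i$ be the eigenvalues of $A$. The two logarithmic terms equal $m\sum_i\log(\lambda/\lambda_i)-\frac{m^2}{2}\log\lambda$. Hence the minimum is attained, and at a minimizer
\begin{equation}
G(p)\ge\frac{m^2}{4}\log\lambda^{-2}.\qquad\text{Also}\quad G(1)\le\frac{m^2}{4}\log m+m^2,
\label{eq:G}
\end{equation}
as the choice $A=m^{-1/2}\mathbb I$ shows.

Fix a minimizer $A$ and put $K=\int p\,A^{1/2}S^*ASA^{1/2}\ge0$. Stationarity under rescaling of $A$ gives $\tr K+m^3\lambda^2=m^2/4$. Next, perturb $A$ by $tA^{1/2}vv^*A^{1/2}$, where $v$ is a unit vector. The first two terms of the objective have derivative $2v^*Kv-m$. Negative $t$ does not increase $\|A\|$, so $v^*Kv\le m/2$. If $v$ is an eigenvector of $A$ with eigenvalue below $\lambda$, small $t$ of either sign preserves $\|A\|$, so $v^*Kv=m/2$. Comparing with $\tr K\le m^2/4$, we obtain
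\begin{equation}
K\le\frac m2\,\mathbb I,\qquad\lambda^2\le\frac1{4m},\qquad\dim\ker(A-\lambda)\ge\frac m2 .
\label{eq:kkt}
\end{equation}

We next prove an inequality of Hardy type. For a unit vector $x$, an arbitrary vector $y$, and $r=\|Ux-y\|$,
\begin{equation}
\lambda\,(x^*Ax)\int\frac{p}{r^2}\le\frac{64}{m}.
\label{eq:hardy}
\end{equation}
Let $P$ project onto the vectors in $\ker(A-\lambda)$ orthogonal to $x$. Its rank $k$ satisfies $k-1\ge m/4$. Put $\xi=Ax/(x^*Ax)$, so that $\xi^*x=1$ and $P\xi=0$. Since $\lambda P\le A$, (\ref{eq:kkt}) gives
\begin{equation}
\|\xi\|^2\le\frac{\lambda}{x^*Ax},\qquad\int p\,\|PS\xi\|^2\le\frac{m}{2\lambda}\,\xi^*A^{-1}\xi=\frac{m}{2\lambda\,x^*Ax}.
\label{eq:xi}
\end{equation}
Let $f_1,\dots,f_{2k}$ be a real orthonormal basis of the range of $P$, and put $X_\alpha=f_\alpha\xi^*-\xi f_\alpha^*$. Set $z=U^*y-x$ and $z_\alpha=\re f_\alpha^*z$, so that $r=\|z\|$. Direct calculation gives
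\[
\partial_{X_\alpha}z_\alpha=-1-\re\xi^*z,\qquad\partial_{X_\alpha}r^2=-2z_\alpha,\qquad\langle S,X_\alpha\rangle=2\re f_\alpha^*S\xi .
\]
With $R^2=r^2+t$ and $t>0$, it follows that
\[
-\sum_\alpha\partial_{X_\alpha}\frac{z_\alpha}{R^2}=\frac{2k(1+\re\xi^*z)}{R^2}-\frac{2\|Pz\|^2}{R^4}\ge\frac{2k-2}{R^2}-\frac{2k\|\xi\|}{R}.
\]
Integrating by parts, the integral of the left side against $p$ is at most $2\int p\|PS\xi\|/R$. The Cauchy--Schwarz inequality and (\ref{eq:xi}) now give
\[
(k-1)\Big(\lambda\,(x^*Ax)\int\frac p{R^2}\Big)^{1/2}\le k\lambda+\sqrt{m/2}\le2\sqrt m .
\]
Letting $t\to0$ proves (\ref{eq:hardy}).

A coherent shot with input intensity $E>0$ has $F=e^{-Er^2}$ for some such $x$ and $y$, and a shot with $E=0$ carries no information. Since $\nabla r^2=xz^*-zx^*$, we have $Q_A(\nabla r^2)\le4\lambda(x^*Ax)r^2$. Using $s^2\le e^s-1$ for $s\ge0$,
\[
\frac{Q_A(\nabla F)}{F(1-F)}\le4\lambda\,(x^*Ax)\frac{E^2r^2}{e^{Er^2}-1}\le\frac{4\lambda\,x^*Ax}{r^2}.
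\]
Use the current minimizer $A$ as a trial matrix for the next posterior. Lemma~\ref{lem:fisher}(i) and (\ref{eq:hardy}) show that each shot increases $\E G$ by at most $256/m$. By (\ref{eq:G}), the final minimizer satisfies
\[
\E\log\frac1{m\lambda^2}\le4+\frac{1024\,T}{m^3}.
\]
Finally, apply (\ref{eq:hardy}) with $x\in\ker(A-\lambda)$ and $y=\hat Ux$. This gives $\int p\,\|\hat U-U\|^{-2}\le64/(m\lambda^2)$, and Jensen's inequality completes the proof.
\end{proof}

The logarithm in Proposition~\ref{prop:coh} is nonnegative, so a successful protocol has $\frac23\log(2/\epsilon)\le5+512T/m^3$. The constant $5$ can be absorbed because $T\ge cm^3$ by Proposition~\ref{prop:main}. This proves the second relation in (\ref{eq:main}).

\section{Discussion}

At fixed accuracy, the optimal order of the shot count is reached by coherent light of bounded intensity, well inside the trainable range identified in \cite{volkoff}. Squeezed, Fock, cat and reference-entangled states cannot improve that order. Nonclassical light does reduce the cost of each further digit, from order $m^3$ to order $m^2$. By (\ref{eq:main}), its overall advantage is $\Theta(\min\{m,\log(1/\epsilon)\})$, and Gaussian states realize all of it.

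These conclusions concern shots that use the target once and retain only the bit (\ref{eq:shot}). They do not cover local cost functions, full detector records, or the quadratic Hamiltonians also treated in \cite{volkoff}. We have counted shots rather than photons, and our constants are far from optimal. The protocols of Sec.~\ref{sec:upper} assume lossless optics and a phase reference, and they estimate $U$ directly. We do not know whether gradient descent on a fixed beamsplitter mesh can match them, or whether the cubic bound survives several parallel uses of the target within one shot.

\appendix
\section{Analysis of amplitudes by photon number}\label{sec:app}

We prove Proposition~\ref{prop:structure}. Set $\kappa=1/32$, $\vartheta=\kappa^{56}$ and $\tau=\vartheta/4$. Let $0<\eta\le(\kappa/4)^4$, to be chosen in terms of $\delta$, and put $\gamma=\eta/8$ and $k=\lfloor\gamma d\rfloor$. In this appendix $d$ is large and $c$ may depend on $\eta$. The symbols $W,W'$ denote $k$-dimensional subspaces of $\mathbb C^d$, with projections $P_W,P_{W'}$. Identity operators on the reference are suppressed.

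Decompose the amplitude by photon number as $a=\sum_nw_na_n$, where $w_n\ge0$, $\sum_nw_n\le1$, and each $a_n$ is an amplitude between normalized $n$-photon states. When $n$ is fixed, we again call these states $\psi$ and $\phi$. Write $D_n=\binom{n+d-1}{n}$. We use two elementary facts.

First, Schur orthogonality gives
\begin{equation}
\int|\langle\phi'|\pi(V)\otimes\mathbb I|\psi'\rangle|^2\le\|\phi'\|^2\|\psi'\|^2/\dim\pi
\label{eq:schur}
\end{equation}
for an irreducible representation $\pi$, and inequivalent representations give orthogonal functions.

Second, given a family of orthogonal projections and a threshold $s>0$, a unit vector has a \emph{greedy decomposition} $\psi=\psi_\circ+\sum_j\psi_j$, as in weak regularity lemmas \cite{fk}. There are at most $s^{-2}$ pieces $\psi_j$, each in the range of a projection of the family. All pieces and the remainder $\psi_\circ$ have norm at most $1$, and $\|\Pi\psi_\circ\|\le s$ for every $\Pi$ in the family. To construct it, subtract $\Pi\psi_\circ$ from the current remainder whenever $\|\Pi\psi_\circ\|>s$. Each subtraction lowers the squared norm by more than $s^2$.

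\subsection{The range $1\le n\le\eta d$}

Put $\ell=\lceil n/8\rceil$. For a set $I$ of $\ell$ tensor factors, let $P_W^I$ apply $P_W$ to the factors in $I$. Decompose $\psi$ greedily with respect to all the $P_W^I$, with $s=\kappa^n$. The pieces need not be symmetric. Let $W_j$ be the subspace associated with $\psi_j$.

Call $W'$ \emph{heavy} if $\|P_{W'}^I\phi\|\ge\kappa^{3n}$. This does not depend on $I$, since $\phi$ is symmetric. Consider $N$ heavy subspaces $W_i'$ with $\|P_{W_i'}P_{W_l'}\|\le\vartheta$ for $i\ne l$. For fixed $I$, the unit vectors $v_i$ obtained by normalizing $P_{W_i'}^I\phi$ have mutual overlaps at most $\vartheta^\ell\le\kappa^{6n}/2$. Therefore
\[
N^2\kappa^{6n}\le\Big\|\sum_iv_i\Big\|^2\le N+N^2\kappa^{6n}/2,
\]
and $N\le2\kappa^{-6n}$. Fix a maximal such family, and \emph{mark} all pairs $(W_j,W_i')$. Suppose that
\begin{equation}
\|P_{W'}VP_W\|\le\vartheta\quad\text{for every marked pair }(W,W').
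\label{eq:marked}
\end{equation}
By maximality, no $VW_j$ is heavy, and so
\begin{equation}
\sum_j|\langle\phi|V^{\otimes n}|\psi_j\rangle|\le\kappa^{-2n}\kappa^{3n}=\kappa^n .
\label{eq:pieces}
\end{equation}

For the remainder we use a second moment estimate of the kind familiar from decoupling \cite{hhwy}. For a set $I$ of $t<n/4$ factors, let $K_I(V)$ be the operator on those factors obtained from $V^{\otimes I^c}|\psi_\circ\rangle\langle\phi|$ by tracing out the other factors and the reference. Since $\phi$ is symmetric, $K_I$ has rank at most $D_t$, and only $\mathrm{Sym}^{n-t}\mathbb C^d$ contributes on $I^c$. Applying (\ref{eq:schur}) to each entry gives $\int\|K_I\|_F^2\le1/D_{n-t}$. As $D_j/D_{j-1}\ge1/\eta$ for $1\le j\le n$,
\[
\int\|K_I\|_1\le\sqrt{D_t/D_{n-t}}\le\eta^{n/4}.
\]
Because $2^{n+1}\eta^{n/4}\le\kappa^n$, the closed set $\mathcal A_n=\{V:\sum_{|I|<n/4}\|K_I(V)\|_1\le\kappa^n\}$ has measure at least $1/2$. By (\ref{eq:lsi}), the set $B_n$ of points at Frobenius distance more than $\vartheta\sqrt k/2$ from $\mathcal A_n$ has measure at most $e^{-cd^2}$.

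Suppose $\|V-V_0\|_F\le\vartheta\sqrt k$ with $V_0\in\mathcal A_n$. Splitting the singular values at $\vartheta$ gives $V=V_0+L+Z$, where $L=LP_W$ for some $W$, $\|L\|\le2$ and $\|Z\|\le\vartheta$. Expand $\langle\phi|V^{\otimes n}|\psi_\circ\rangle$ into $3^n$ terms.
\begin{itemize}
\item A term with at least $\ell$ factors $L$ has modulus at most $(2\kappa)^n$, by the defining property of $\psi_\circ$.
\item A term with at least $\ell$ factors $Z$ has modulus at most $2^n\vartheta^\ell\le(2\kappa)^n$.
\item In every other term, the factors $L$ and $Z$ occupy a set $I$ with $|I|\le2(\ell-1)<n/4$. These terms together contribute at most $\sum_I3^{|I|}\|K_I(V_0)\|_1\le(2\kappa)^n$.
\end{itemize}
The total is at most $(6\kappa)^n$. Adding (\ref{eq:pieces}), we obtain
\begin{equation}
|a_n(V)|\le4^{-n}\quad\text{if (\ref{eq:marked}) holds and }\operatorname{dist}_F(V,\mathcal A_n)\le\vartheta\sqrt k .
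\label{eq:low}
\end{equation}

\subsection{The range $n>\eta d$}

First let $n\le e^{\gamma d}$. Let $\Pi_W$ project onto the states with at most $n/4$ photons outside $W$. Decompose both $\psi$ and $\phi$ greedily with respect to the $\Pi_W$, with $s=e^{-\gamma d}$. These projections preserve permutation symmetry. Mark every pair $(W,W')$ associated with a piece of $\psi$ and a piece of $\phi$.

Each $\Pi_W$ is a sum of at most $2^n$ tensor products of $P_W$ and $\mathbb I-P_W$, each containing at least $3n/4$ factors $P_W$. Under (\ref{eq:marked}), a marked pair therefore satisfies
\[
\|\Pi_{W'}V^{\otimes n}\Pi_W\|\le4^n\vartheta^{n/2}\le e^{-n}.
\]
The pairs of pieces contribute at most $e^{4\gamma d-n}\le e^{-\eta d/2}$ to $a_n$. The remaining terms are $\langle\phi|V^{\otimes n}|\psi_\circ\rangle$ and $\langle\phi_\circ|V^{\otimes n}|\psi-\psi_\circ\rangle$. Up to a factor $2$, conjugation, and the substitution $V\to V^*$, they have the same form. We treat the first and call it $f(V)$.

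Put $\nu=\lfloor d/2\rfloor$ and $\Xi=\psi_\circ^{\otimes\nu}$. By Pieri's rule, the irreducible components of $(\mathrm{Sym}^n\mathbb C^d)^{\otimes\nu}$ are labeled by partitions $\mu$ of $n\nu$ with at most $\nu$ rows. Let $d_\mu$ be their dimensions and $P_\mu$ the isotypic projections. Applying (\ref{eq:schur}) to $f^\nu$ gives
\begin{equation}
\int|f|^{2\nu}\le\max_\mu\|P_\mu\Xi\|^2/d_\mu .
\label{eq:moment}
\end{equation}
If $\mu_k\ge n/8$, keep only the factors with $i\le k$ and $j>\nu$ in Weyl's dimension formula:
\[
d_\mu=\prod_{i<j}\Big(1+\frac{\mu_i-\mu_j}{j-i}\Big)\ge(1+\eta/8)^{k(d-\nu)}\ge e^{cd^2}.
\]
If $\mu_k<n/8$, a highest weight vector of weight $\mu$ has at most $n\nu/8$ photons outside the first $k$ modes. By Schur's lemma, the Haar average of the conjugates of the projection onto these highest weight vectors is $P_\mu/d_\mu$. Thus $\|P_\mu\Xi\|^2/d_\mu$ is at most the supremum over $W$ of the squared norm of the part of $\Xi$ with at most $n\nu/8$ photons outside $W$. In that part, at least $\nu/2$ of the $\nu$ copies have at most $n/4$ photons outside $W$. Since $\Xi$ is a product and $\|\Pi_W\psi_\circ\|\le e^{-\gamma d}$, this squared norm is at most $2^\nu e^{-\gamma d\nu}$.

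In both cases, (\ref{eq:moment}) is at most $e^{-cd^2}$. By Markov's inequality, $|f|\le e^{-cd/2}$ outside a set of measure $e^{-cd^2/2}$. Consequently there is a set $B_n$ of measure at most $e^{-cd^2}$, outside which (\ref{eq:marked}) implies $|a_n|\le e^{-cd}$. The constants are uniform in $n$.

The photon numbers above $e^{\gamma d}$ can be treated together. By (\ref{eq:schur}) and $D_n\ge(n/d)^{d-1}$,
\[
\int\Big|\sum_{n>e^{\gamma d}}w_na_n\Big|^2\le(de^{-\gamma d})^{d-1}.
\]
This sum thus has modulus at most $e^{-d}$ outside a set $B_\infty$ of measure at most $e^{-cd^2}$.

\subsection{Construction of $B$, $h_j$ and $g$}

Let $B$ be the union of $B_\infty$ and the $B_n$ with $1\le n\le e^{\gamma d}$. Its measure is at most $e^{-cd^2}$.

For each marked pair, take $1/4$-nets of the unit spheres of $W$ and $W'$, each of size at most $9^{2k}$. Put all resulting pairs $(x,y)$ in the list, and add an arbitrary pair if the list is empty. Approximating a pair of leading singular vectors by net points gives
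\begin{equation}
\|P_{W'}VP_W\|\le2\max_jh_j(V)
\label{eq:net}
\end{equation}
for every marked pair. The length of the list is at most $9^{4k}(2d\kappa^{-8\eta d}+e^{5\gamma d})\le e^{C\eta d}$, with $C$ absolute. Choose $\eta\le\delta/C$.

Let $\mathcal G=\{V\notin B:\max_jh_j(V)\le\tau\}$ and $\tilde a=\sum_{0\le n\le\eta d}w_na_n$. The estimates for $n>\eta d$ give $\big||a|^2-|\tilde a|^2\big|\le e^{-cd}$ on $\mathcal G$. It remains to bound the Lipschitz constant of $\arcsin|\tilde a|$ there.

By (\ref{eq:net}), the bound (\ref{eq:low}) holds on the $\tau$-neighborhood of $\mathcal G$. Along a geodesic of unit speed, $|a_n''|\le n^2$. On the $\tau/2$-neighborhood of $\mathcal G$, Taylor's formula with step $t=2^{-n}\tau/2$ therefore gives
\[
|a_n'|\le2\cdot4^{-n}/t+n^2t/2\le3/\tau\qquad(1\le n\le\eta d).
\]
Put $w=\sum_{1\le n\le\eta d}w_n$. If $w=0$, then $\tilde a$ is constant. Otherwise, on the same neighborhood, $|\tilde a'|\le3w/\tau$ and $|\tilde a|\le w_0+w/4\le1-3w/4$. The rate of change of $\arcsin|\tilde a|$ is then at most
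\[
\frac{3w/\tau}{\sqrt{3w/4}}\le\frac4\tau .
\]
This gives the Lipschitz bound $4/\tau$ for points of $\mathcal G$ at distance at most $\tau/2$. For more distant points it follows from $0\le\arcsin|\tilde a|\le\pi/2$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Taking $g$ to be such an extension completes the proof. \hfill$\square$

\end{document}
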